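\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\rd}{\,\mathrm{d}}

\title{Gaussian Graph Learning\\ through Unknown Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the recovery of a latent Gaussian graph when each variable is observed through its own unknown, noisy, monotone mechanism, possibly as a single bit. In every fixed dimension the graph fails to be identifiable. We show that the ambiguity vanishes in large networks, because weakly correlated variables calibrate one another. The latent correlations can then be estimated up to one scale factor per variable, and these factors are also determined when the mechanisms contain no Gaussian noise component. In the latter case a polynomial-time algorithm recovers a bounded-degree graph on $m$ nodes exactly from $O(\log m)$ samples, with no marginal model specified. The results cover random regular graphs with arbitrary edge signs, attractive models on graphs of exponential growth, and attractive periodic lattice models in dimension two or more.
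\end{abstract}

\section{Introduction}

A conditional independence graph summarizes how a large number of variables interact. For Gaussian data it is the support of the inverse covariance matrix, and Gaussian graph learning (GGL) can find it from a sample whose size is logarithmic in the number of variables \citep{friedman,cai}. Binary responses, counts and contaminated measurements are commonly treated by placing a Gaussian vector behind the data. One must then say how each observation arises from its latent coordinate.

Copula methods take the observation to be a \emph{deterministic} monotone function of that coordinate \citep{liu,xue,fan,gobler}. The function may be unknown, since the marginal distribution reveals it. This is no longer true once the observation is noisy. A binary variable has a one-parameter marginal distribution, which cannot distinguish a threshold from a logistic response or from a threshold followed by mislabeling. For random thresholds, \citet{bodwin} define an association measure that shares the sign of the latent correlation.

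Methods that allow noise restrict its form. Poisson log-normal networks fix the conditional likelihood \citep{chiquet}, and spatial mixed models may select a link from a parametric family \citep{evangelou}. \citet{katiyar} and \citet{zahin} allow additive noise of unknown variances and recover the graph up to an equivalence class. Additive noise leaves the off-diagonal covariances intact, whereas an unknown nonlinear mechanism distorts all of them.

The indirect GGL of \citet{she} joins user-chosen marginal losses through Gaussian random effects, with the aim of treating all data types in one framework. Its statistical guarantee is expressed through an effective noise that is assumed to be small. It therefore leaves open what can be learned when the chosen losses do not describe the data. Our starting question is whether the marginal models have to be known at all.

We prove that they do in fixed dimension, and that in large networks they do not. The information comes from the small correlations between distant nodes, which graph estimators usually discard. To first order, an unknown mechanism acts linearly on a weak signal. Distant variables can thus serve as probes that measure the nonlinearity at a given node. The difficulty is that the probes have unknown nonlinearities too, and they may be far more correlated with one another than with the node of interest. We overcome this under either of two conditions on the latent correlations. To our knowledge, this gives the first consistency theorem for a latent Gaussian graph observed through nonparametric, node-specific, noisy links.

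The closest precedent is the asymptotic identifiability of nonparametric item response models \citep{douglas}; see also \citet{peress} and, for unknown latent distributions, \citet{cui}. There, many items measure a few latent traits, so the traits become nearly observable. Here there are as many latent variables as observed ones, and each is measured once. Its value remains uncertain however large the network is.

Section~\ref{sec:model} sets up the model and describes two obstacles to identification. Section~\ref{sec:alg} presents the algorithm and the calibration theorem behind it. Section~\ref{sec:stat} gives the statistical guarantees, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

Throughout, $\xi$ is standard normal with density $\varphi$, and $\|f\|_2^2=\EE f(\xi)^2$. Compactness of a set of functions refers to this norm. We write $H_p$ for the monic Hermite polynomials and $h_p(f)=\EE[f(\xi)H_p(\xi)]$.

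\section{Dependency Learning without Marginal Models}\label{sec:model}

Let $\bth\sim\mathcal N(\boldsymbol 0,\Sig)$, where $\Sig=[\rho_{jk}]$ is an $m\times m$ correlation matrix. The graph of interest is the off-diagonal support of $\bW=[w_{jk}]=\Sig^{-1}$. Given $\bth$, the variables $y_1,\ldots,y_m$ are independent, and the law of $y_k$ depends only on $\theta_k$, in an unknown way. We observe $n$ independent copies of $(y_1,\ldots,y_m)$.

Each observation is reduced to a score $z_k=\psi_k(y_k)\in[0,1]$, such as the indicator that $y_k$ exceeds some level. We call
\[
f_k(x)=\EE[z_k\mid\theta_k=x]
\]
the \emph{link} of node $k$. Fix $a_0>0$ and $\Lambda>1$. The model $(\Sig,f_1,\ldots,f_m)$ is \emph{admissible} if
\[
\Lambda^{-1}\bI\preceq\Sig\preceq\Lambda\bI,\qquad f_k:\real\to[0,1]\text{ is nondecreasing},\qquad a_k:=h_1(f_k)\ge a_0 .
\]
The last condition asks that $z_k$ be correlated with $\theta_k$. No smoothness is required. We use the data only through the moments
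\[
\mu_T=\EE\prod_{k\in T}z_k=\EE\prod_{k\in T}f_k(\theta_k),\qquad T\subseteq\{1,\ldots,m\},
\]
and write $s_{jk}=\mathrm{cov}(z_j,z_k)$ for $j\ne k$.

\subsection{Two obstacles to identification}

The first obstacle is that Gaussian noise can be moved between a link and its latent variable. Suppose $f_k(x)=\EE g(\omega x+\sqrt{1-\omega^2}\,\xi)$ with $0<\omega<1$. Replacing $f_k$ by $g$ and $\theta_k$ by $\omega\theta_k+\sqrt{1-\omega^2}\,\xi$ changes no moment, but it multiplies each $\rho_{jk}$, $j\neq k$, by $\omega$. This splitting of variance is also what underlies the additive over-parametrization of \citet{she}. Since $h_p(f_k)=\omega^ph_p(g)$, it preserves
\begin{equation}\label{inv}
t_{jk}=a_ja_k\rho_{jk}\quad(j\ne k),\qquad b_{k,p}=h_p(f_k)/a_k^p .
\end{equation}
For general links, these are the quantities to estimate. Note that $b_{k,1}=1$. Also $\sum_{p\ge1}h_p(f_k)^2/p!=\mathrm{var}f_k(\xi)\le1/4$, so
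\begin{equation}\label{bbound}
a_k\le1/2,\qquad |b_{k,p}|\le\sqrt{p!}\,a_0^{-p}.
\end{equation}
To recover $\Sig$ itself we exclude Gaussian components, in the spirit of \citet{reiersol}.

\begin{definition}
A link $f$ is \emph{Gaussian-free} if $\sum_{p\ge1}h_p(f)^2x^{2p}/p!=\infty$ for every $x>1$.
\end{definition}

The second obstacle is more serious, and it persists for Gaussian-free links.

\begin{theorem}\label{th:nonid}
Let $m\ge2$, and let $\Sig$ be a positive definite correlation matrix with no zero entry. Given any nondecreasing links $f_k$ and any $\epsilon>0$, there are a compact set $\mathcal F$ of nondecreasing Gaussian-free links, and $g_k\in\mathcal F$ with $\|g_k-f_k\|_2\le\epsilon$, such that the following holds. Every correlation matrix in some neighborhood of $\Sig$, combined with suitable links from $\mathcal F$, gives exactly the same distribution of binary data as $(\Sig,g_1,\ldots,g_m)$.
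\end{theorem}

Here $\bW$ may be sparse, while the neighborhood contains models whose graph is complete. Taking independent copies of such a block shows that a large $m$ is not enough by itself. Some condition must tie each variable to many others.

\subsection{Examples of links}

Suppose the series in the definition converges at some $x>1$. Then $f(y)=\EE g(y/x+\sqrt{1-x^{-2}}\,\xi)$ almost everywhere, for some $g$ with $\|g\|_2<\infty$. Applying the Cauchy--Schwarz inequality to this Gaussian integral shows that $f$ extends to an entire function bounded by $Ce^{C|y|^2}$. Any link without such an extension is therefore Gaussian-free.

\paragraph*{Copulas with contamination.}
Let $y_k$ be a monotone function of $\theta_k$, continuous or discrete. Let each cell be replaced, independently and with an unknown probability less than one, by a draw from an unknown distribution. A nontrivial indicator score then gives a link with a jump. By Helly's theorem, the monotone links having a jump of at least a given size in a given compact interval form a compact Gaussian-free class. This class is infinite-dimensional.

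\paragraph*{Binary and count responses.}
The logistic link has complex poles, with or without label noise. A Poisson count with log-mean $\alpha+\beta\theta_k$, $\beta>0$, scored by $1\{y_k\ge1\}$, has link $1-\exp(-e^{\alpha+\beta x})$, which grows doubly exponentially in the complex plane. Zero inflation only rescales this link, and the negative binomial link has complex singularities. Any finite union of these families, with parameters in compact sets, is a compact Gaussian-free class.

\paragraph*{Measurement error.}
If $y_k$ is an unknown increasing function of $\theta_k+e_k$, an indicator score gives a link $\mathbb P(e_k>c-x)$. It is Gaussian-free for Laplace or Student errors. Normal errors give the probit link, for which the scale ambiguity described above is unavoidable.

\section{Self-Calibrated GGL for Computation}\label{sec:alg}

Algorithm~\ref{alg} summarizes the procedure. It first estimates the coefficients $b_{i,p}$ node by node. It then undoes the effect of the links on each covariance and passes the result to an ordinary GGL routine. Fix $\gamma\in(0,1)$. For an integer $r\ge2$ and $\tau\in(0,1)$, set
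\begin{equation}\label{tuning}
K=\lceil32(r+1)/\gamma\rceil,\qquad\delta=\tau^{3K+3}.
\end{equation}

\begin{algorithm}[ht]
\caption{Self-calibrated GGL}\label{alg}
\textbf{Input}: $n$ score vectors, the constants $a_0,\Lambda,\gamma$, and tuning parameters $r,\tau,\lambda$.
\begin{algorithmic}[1]
\State Compute the sample covariances $\hat s_{jk}$.
\For{$i=1,\ldots,m$}
\State $S_i\gets\{i\}\cup\{l\ne i:|\hat s_{il}|\ge\tau^3\}$.
\State Find an admissible model on $S_i$ whose moments $\mu_T$, $|T|\le K+1$, are within $\delta/2$ of the sample moments. Let $\hat b_{i,1},\ldots,\hat b_{i,r}$ be its coefficients \eqref{inv} at node $i$.
\State $\hat a_i\gets$ the positive root of $\sum_{p=1}^r\hat b_{i,p}^2x^{2p}/p!=1$.
\EndFor
\State For $j\ne k$, $\hat t_{jk}\gets$ a real root of least modulus of $\sum_{p=1}^r\hat b_{j,p}\hat b_{k,p}t^p/p!=\hat s_{jk}$, or $0$ if there is none.
\State Form $\hat\Sig$ with unit diagonal and $\hat\rho_{jk}=\hat t_{jk}/(\hat a_j\hat a_k)$.
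\State For each $j$, let $\hat\bw_j$ minimize $\|\bw\|_1$ subject to $\|\hat\Sig\bw-\be_j\|_\infty\le\lambda$.
\end{algorithmic}
\end{algorithm}

\subsection{Calibration through weak correlations}

By Theorem~\ref{th:nonid}, the fit in line 4 need not be unique even with infinite data. We show that all fits nearly agree at node $i$ when its correlations extend far enough.

\begin{definition}
Let $\tau,\eta\in(0,1)$. Node $i$ is \emph{$(\tau,\eta)$-rich} if at least one of the following holds.
\begin{enumerate}
\item[\rm(E)] At least $\tau^{-\gamma}$ nodes $l$ satisfy $|\rho_{il}|\ge\tau$.
\item[\rm(P)] There are a norm $\|\cdot\|$ on $\real^2$ and a map $k(\cdot)$ from its unit ball to the nodes, with $k(0)=i$, such that for all $x,y$ in that ball
\[
\tau^{\|x-y\|+\eta}\le|\rho_{k(x),k(y)}|\le\tau^{\|x-y\|-\eta}.
\]
\end{enumerate}
\end{definition}

Condition (E) is typical of expanding networks, and (P) of planar or spatial ones. Each concerns a single scale, and neither involves the links or the sparsity of $\bW$. The algorithm does not need to know which one holds. From now on, $c$ and $C$ denote positive constants that depend only on $a_0,\Lambda,\gamma$, unless stated otherwise.

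\begin{theorem}\label{th:cal}
For every $r\ge2$ there are $\tau_r,\eta_r,c_r>0$, depending only on $r,a_0,\Lambda,\gamma$, with the following property. Let node $i$ of an admissible model be $(\tau,\eta_r)$-rich for some $\tau\le\tau_r$, and let $S\supseteq\{l:|\rho_{il}|\ge\tau^2\}$. Suppose a second admissible model on $S$ satisfies
\[
|\tilde\mu_T-\mu_T|\le\delta\qquad\text{for all }T\subseteq S,\ |T|\le K+1,
\]
with $K$ and $\delta$ as in \eqref{tuning}. Then
\[
\max_{1\le p\le r}|\tilde b_{i,p}-b_{i,p}|\le\tau^{c_r}.
\]
Under {\rm(E)}, one can take $\tau_r=\exp(-Cr^3)$ and $c_r=\gamma/16$.
\end{theorem}

To see the idea, suppose that probes $l_1,\ldots,l_p$ are weakly correlated with $i$ and essentially independent of one another. The joint cumulant of $z_i,z_{l_1},\ldots,z_{l_p}$ is then close to $b_{i,p}s_{il_1}\cdots s_{il_p}$, which reveals $b_{i,p}$. This resembles the measurement of a nonlinear system by cross-correlation with a known Gaussian input \citep{lee}.

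Such probes need not exist, and the proof has two ways of doing without them. Under (E), Ramsey's theorem supplies probes whose mutual correlations, unless negligible, have one sign and comparable logarithms. We show that these probes determine their \emph{own} links to very high accuracy, after which they can calibrate $i$. Under (P), we build linear combinations of increasingly distant scores. Each is, to first order, correlated with $i$ and uncorrelated with all nearer probes. Multiplying by it differentiates the smoothed link at $i$ once.

\subsection{Scale and $\bW$-estimation}

For a Gaussian-free link, the series $\sum_{p\ge1}b_{i,p}^2x^{2p}/p!$ is at most $1/4$ at $x=a_i$ and infinite beyond it. Line 5 locates this transition. A related use of growth rates to estimate an unknown Gaussian variance appears in \citet{matias}. Line 7 inverts a bridge function as in \citet{fan}, written as a Hermite series as in \citet{jia}, but its coefficients now come from the calibration step. Line 9 is the CLIME estimator of \citet{cai}.

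Line 4 is a finite search. For each number of nodes up to $\Lambda\tau^{-6}$, the moment vectors of admissible models form a bounded subset of a Euclidean space. Hence a finite list of admissible models approximates all of them within $\delta/4$. We search this list, which depends neither on $m$ nor on the data. If $S_i$ is too large or no entry fits, the algorithm stops with an arbitrary output. For fixed tuning parameters, the cost is $O(nm^2)$ operations and $m$ linear programs.

\section{Statistical Analysis}\label{sec:stat}

Let $\mathcal R(\tau,\tau_0,\eta)$ be the set of nodes that are $(\tau',\eta)$-rich for some $\tau'\in[\tau,\tau_0]$, where $\tau'$ may vary from node to node. For $r'\le r$, estimate the links by $\hat f_k=\bar z_k+\sum_{p=1}^{r'}\hat b_{k,p}\hat a_k^pH_p/p!$, with $\bar z_k$ the sample mean.

\begin{theorem}\label{th:main}
Let $\epsilon\in(0,1/2)$, and let $\mathcal F$ be a compact set of Gaussian-free links. There are $r',r,\eta,\tau_0$, depending only on $\epsilon,\mathcal F,a_0,\Lambda,\gamma$, such that the following holds. For any $\tau\le\tau_0$, any admissible model with $m\ge2$, and
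\[
n\ge8(K+3)\,\delta^{-2}\log m,
\]
with probability at least $1-1/m$, all distinct $j,k\in\mathcal R(\tau,\tau_0,\eta)$ satisfy
\begin{enumerate}
\item[\rm(i)] $|\hat t_{jk}-t_{jk}|\le\epsilon$;
\item[\rm(ii)] $|\hat\rho_{jk}-\rho_{jk}|\le\epsilon$ and $\|\hat f_k-f_k\|_2\le\epsilon$, provided $f_j,f_k\in\mathcal F$.
\end{enumerate}
If only {\rm(i)} is required, and only at nodes that are rich through {\rm(E)}, one can take $r=O(\log(1/\epsilon))$ and $\log(1/\tau_0)=O(\log^3(1/\epsilon))$.
\end{theorem}

Part (i) holds for all admissible links. The $t_{jk}$ are the off-diagonal covariances of $(a_1\theta_1,\ldots,a_m\theta_m)$, which has the same graph as $\bth$. So unknown monotone links leave no more ambiguity, in the limit, than additive Gaussian noise of unknown variances. Part (ii) removes that ambiguity too. The class $\mathcal F$ enters the algorithm only through the tuning parameters.

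We next verify richness. Assume that the graph has maximum degree at most $d$ and that $|w_{jk}|\ge\kappa>0$ on its edges. The model is \emph{attractive} if $w_{jk}\le0$ for $j\ne k$. Fix $\beta>0$, and consider three classes indexed by a size parameter $N$.
\begin{enumerate}
\item[(a)] \emph{Exponential growth.} The model is attractive, and every ball of integer radius $R\le N$ contains at least $(1+\beta)^R$ nodes.
\item[(b)] \emph{Expansion.} For every set $Z$ of at most $N$ nodes, at least $\beta|Z|$ nodes outside $Z$ have exactly one neighbor in $Z$. The edge signs are arbitrary.
\item[(c)] \emph{Lattices.} The model is attractive, with otherwise arbitrary weights. The graph is the nearest-neighbor grid or torus of side $N$, in dimension at least two.
\end{enumerate}
Class (a) allows triangles and other short cycles. For fixed $N$, class (b) with $\beta=1$ contains every graph of minimum degree at least three and girth above $(d+1)N$. For $d\ge3$ it also contains a fraction tending to one of all $d$-regular graphs on $m$ nodes (Appendix~\ref{app:rich}).

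\begin{theorem}\label{th:rich}
There is $\gamma\in(0,1)$, depending only on $\beta,d,\kappa,\Lambda$, with the following property. For all $\epsilon,\eta,\tau_0\in(0,1)$ there are $\tau\le\tau_0$ and $N_0$ such that, for $N\ge N_0$, the set $\mathcal R(\tau,\tau_0,\eta)$ contains
\begin{enumerate}
\item[\rm(i)] every node of every admissible model in class {\rm(a)} or {\rm(b)};
\item[\rm(ii)] all but a fraction $\epsilon$ of the nodes of every admissible model in class {\rm(c)}.
\end{enumerate}
In case {\rm(i)}, condition {\rm(E)} holds and one can take $\tau\ge\kappa\tau_0/(d\Lambda)$.
\end{theorem}

In classes (a) and (b) with $N$ large, $\exp\{O(\log^4(1/\epsilon))\}\log m$ samples therefore suffice to estimate every $t_{jk}$ within $\epsilon$. For the graph itself we obtain the following.

\begin{corollary}\label{cor}
Consider admissible models with links in a compact Gaussian-free set $\mathcal F$. Suppose the model is in class {\rm(a)}, in class {\rm(b)}, or in class {\rm(c)} on a torus with $\bW$ periodic of a fixed period dividing $N$. There are constants $N_0,C_0$ and tuning parameters, none depending on $m$, such that if $N\ge N_0$ and
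\[
n\ge C_0\log m,
\]
then thresholding the output of Algorithm~\ref{alg} at $\kappa/2$ recovers the graph and its edge signs exactly with probability at least $1-1/m$.
\end{corollary}

No incoherence or weak-coupling condition is needed. The order $\log m$ cannot be improved: there are $\exp\{(d/2+o(1))m\log m\}$ regular graphs in class (b), whereas a binary data matrix takes only $2^{nm}$ values. The corollary is compatible with Theorem~\ref{th:nonid}, because the set of observationally equivalent correlation matrices shrinks as the network grows, until it cannot hide an edge of strength $\kappa$.

\section{Conclusion}\label{sec:conc}

In a large network, a latent Gaussian graph can be learned together with the links through which it is observed, with a sample size of the same order in $m$ as for Gaussian data. The results establish what is possible and do not yet give a practical method. The constants are very large, and those for lattices and for the scale step come from compactness arguments. We have not determined the optimal dependence on $\epsilon$. The proofs also use monotonicity of the links, and they do not cover one-dimensional graphs such as chains.

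\appendix

\section{Proof of Theorem \ref{th:nonid}}

The law of binary data is determined by the $2^m-1$ moments $\mu_T$, $T\ne\emptyset$. We show that the derivative of this moment vector with respect to the links is onto at suitable points. Let $\mathcal V_N$ be the space of step functions with jumps in $2^{-N}\mathbb Z\cap[-N,N]$. These spaces are nested, and their union is dense in $L^p(\varphi)$ for all $p<\infty$.

For the moment allow unbounded links, and take $g_k(x)=e^{\lambda_kx}$. Since no $\rho_{ik}$ vanishes, we can choose the $\lambda_k$ so that, for each $i$, the numbers $\ell_{i,T}=\sum_{k\in T\setminus\{i\}}\lambda_k\rho_{ik}$, $T\ni i$, are distinct. The derivative of $\sum_T\alpha_T\mu_T$ when $g_i$ moves in the direction $u$ is
\[
\EE\Big[u(\theta_i)\sum_{T\ni i}\alpha_T\,\pi_{i,T}\,e^{\ell_{i,T}\theta_i}\Big],
\]
with constants $\pi_{i,T}>0$. If this vanishes for every $i$ and every $u\in\bigcup_N\mathcal V_N$, linear independence of exponentials gives $\alpha_T=0$ for all $T$. Hence there are $2^m-1$ step directions whose Jacobian determinant $J(g_1,\ldots,g_m)$ is nonzero at the exponentials.

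By H\"older's inequality, $J$ is continuous on $L^m(\varphi)^m$. For large $N$, the chosen directions lie in $\mathcal V_N$, and $J$ restricts to a nonzero polynomial on $\mathcal V_N^m$. Consider the tuples in $\mathcal V_N^m$ with all jumps positive, values in $(0,1)$, and $\|g_k-f_k\|_2<\epsilon$. For large $N$ they form a nonempty open set, so one of them has $J\ne0$.

Let $\mathcal F$ be the union of small closed balls in $\mathcal V_N$ around the components of this tuple. Its members are nondecreasing links with jumps, so they are Gaussian-free. The moments are smooth in the correlations and the step heights. The implicit function theorem now gives the claim. \qed

\section{Proof of Theorem \ref{th:cal}}

We repeatedly use the identity of \citet{plackett}: the density of $\mathcal N(\boldsymbol0,\Sig)$ satisfies $\partial\varphi_{\Sig}/\partial\rho_{jk}=\partial^2\varphi_{\Sig}/\partial x_j\partial x_k$ for $j\ne k$. Admissibility gives
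\begin{equation}\label{rows}
|\rho_{jk}|\le1-1/\Lambda\quad(j\ne k),\qquad\sum_l\rho_{kl}^2\le\Lambda .
\end{equation}
Quantities of the second model carry a tilde.

\subsection{Two expansions}

\begin{lemma}\label{lem:bridge}
Let $B_{jk}(t)=\sum_{p\ge1}b_{j,p}b_{k,p}t^p/p!$ on the interval $I_{jk}=\{t:|t|\le a_ja_k(1-\frac1{2\Lambda})\}$. Then $s_{jk}=B_{jk}(t_{jk})$ and $B_{jk}'\ge c$ on $I_{jk}$. For $q\ge0$, the terms with $p>q$ sum to at most $|t/(a_ja_k)|^{q+1}/4$ in absolute value. Consequently $c|\rho_{jk}|\le|s_{jk}|\le|\rho_{jk}|/4$, and the two models in Theorem~\ref{th:cal} satisfy
\begin{equation}\label{tclose}
|t_{jk}-\tilde t_{jk}|\le C(t_{jk}^2+\delta),\qquad j,k\in S,\ j\ne k.
\end{equation}
\end{lemma}

\begin{proof}
By Mehler's formula, $B_{jk}(a_ja_k\rho)$ is the covariance of $f_j$ and $f_k$ evaluated at a standard normal pair with correlation $\rho$. The tail bound follows from the Cauchy--Schwarz inequality. By Plackett's identity and integration by parts, the derivative in $\rho$ is $\iint\varphi_\rho(x,y)\rd f_j(x)\rd f_k(y)$.

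The positive measure $\mathrm df_k$ has mass at most one, and $\int\varphi\rd f_k=a_k\ge a_0$. It therefore gives mass at least $a_0/2$ to the bounded interval $\{\varphi\ge a_0/2\}$. This proves $B'_{jk}\ge c$, and hence the bounds on $s_{jk}$.

Finally, $|s_{jk}-\tilde s_{jk}|\le3\delta$, so $|\tilde t_{jk}|\le C(|t_{jk}|+\delta)$. The tail bound with $q=1$, applied in both models, gives \eqref{tclose}.
\end{proof}

A \emph{diagram} $\nu$ on $T$ is a loopless multigraph with vertex set $T$, edge multiplicities $\nu_e$ and degrees $d_k$. Its weight is
\[
\omega(\nu)=\prod_{k\in T}b_{k,d_k}\prod_e\frac{t_e^{\nu_e}}{\nu_e!}.
\]
The next lemma is a form of the Kibble--Slepian formula \citep{slepian}.

\begin{lemma}\label{lem:diag}
Let $2\le|T|\le K+1$, and suppose $|t_e|\le\bar t\le a_0^2/(2K^3)$ for all pairs $e$ in $T$. The joint cumulant of $(z_k)_{k\in T}$ is the sum of $\omega(\nu)$ over the connected diagrams on $T$. The diagrams with at least $h$ edges have total absolute weight at most $2(K^3\bar t/a_0^2)^h$.
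\end{lemma}

\begin{proof}
The multinomial theorem gives $d_k!\le K^{d_k}\prod_{e\ni k}\nu_e!$. With \eqref{bbound}, this yields $|\omega(\nu)|\le\prod_e(K|t_e|/a_0^2)^{\nu_e}$. There are at most $K^{2h}$ diagrams with $h$ edges, which proves the bound.

For fixed links, $\mu_T$ is real analytic in $(t_e)$ on the stated cube, where the correlation matrix is diagonally dominant. By Plackett's identity its Taylor series at zero is $\sum_\nu\omega(\nu)$. This series converges on the cube, so it equals $\mu_T$ there. Weights multiply over connected components, and the moment--cumulant relation finishes the proof.
\end{proof}

\subsection{The case (E)}

In this subsection $x\lesssim y$ means $x\le K^{CK}y$. We take $\tau\le\exp(-C'K^3)$ with $C'$ sufficiently large. Then $K^{CK^2}\tau^c\le1/2$ for each of the finitely many pairs $(C,c)$ that occur below. Since $K\le Cr$, this gives the stated form of $\tau_r$. By the moment--cumulant relation, cumulants of at most $K+1$ distinct scores differ by $\lesssim\delta$ between the two models.

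\paragraph*{Selection of probes.}
Put $v=\tau^{\gamma/8}$. By \eqref{rows}, each node has absolute correlation above $v$ with at most $\Lambda\tau^{-\gamma/4}$ nodes. From the nodes given by (E), we can thus greedily select $\tau^{-3\gamma/4}/(2\Lambda)$ or more whose correlations with $i$ and with one another are at most $v$ in absolute value. They satisfy $\tau^{3/2}\le a_0^2\tau\le|t_{il}|\le v$. By dyadic pigeonholing, at least $\tau^{-\gamma/2}$ of them satisfy
\[
\sigma/2\le|t_{il}|\le\sigma\qquad\text{for one }\sigma\in[\tau^{3/2},v].
\]

Color a pair $\{l,l'\}$ of these nodes \emph{negligible} if $|t_{ll'}|\le\tau^3$. Otherwise color it by the sign of $t_{ll'}$ and by the number $u\in\{v^{(1+1/(8K))^h}:h=0,1,\ldots\}$ for which
\begin{equation}\label{band}
u^{1+1/(8K)}<|t_{ll'}|\le u .
\end{equation}
Such a $u$ exceeds $\tau^3$, so there are at most $CK$ colors. By Ramsey's theorem, a complete graph on $q^{qN}$ vertices with $q$ edge colors contains a monochromatic clique of size $N$. Since $\tau^{-\gamma/2}\ge K^{CK^2}$, we obtain a monochromatic set $L\subseteq S$ of $2K+1$ probes. In the negligible case, put $u=\tau^3$.

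Let $\bar t_e=\sigma$ for pairs joining $i$ to $L$, and $\bar t_e=u$ for pairs inside $L$. By \eqref{tclose}, $|\tilde t_e|\le2\bar t_e$, so Lemma~\ref{lem:diag} applies to both models. Note also that $\delta\le\min(u,\sigma)^{K+1}$. For a diagram with at most $K$ edges, both weights are $\lesssim\prod_e\bar t_e^{\,\nu_e}$. Changing one factor at a time gives
\begin{equation}\label{tele}
|\omega(\nu)-\tilde\omega(\nu)|\lesssim\prod_e\bar t_e^{\,\nu_e}\Big(\sum_k|b_{k,d_k}-\tilde b_{k,d_k}|+\sum_{e:\nu_e>0}\frac{|t_e-\tilde t_e|}{\bar t_e}\Big).
\end{equation}

\paragraph*{Negligible color.}
Take $2\le p\le r$ and $T\subseteq L$ with $|T|=p$. A connected diagram on $\{i\}\cup T$ has at least $p$ edges. Unless it is the star centered at $i$, it has more than $p$ edges or uses an edge inside $T$. As $u\le\sigma^2$, we get
\[
\Big|b_{i,p}\prod_{l\in T}t_{il}-\tilde b_{i,p}\prod_{l\in T}\tilde t_{il}\Big|\lesssim\sigma^{p+1}.
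\]
By \eqref{tclose}, $|t_{il}-\tilde t_{il}|\le C\sigma^2$. Hence $|b_{i,p}-\tilde b_{i,p}|\lesssim\sigma$, and so this difference is at most $\tau^{\gamma/16}$.

From now on, \eqref{band} holds on $L$ with a common sign.

\paragraph*{The probes calibrate themselves.}
Let
\[
\Delta_q=\max_{l\in L}|b_{l,q}-\tilde b_{l,q}|,\qquad\Gamma=\max_{l\ne l'\in L}|t_{ll'}-\tilde t_{ll'}|,
\]
so that $\Delta_1=0$. Comparing the covariances of pairs in $L$ gives $\Gamma\lesssim u^{K+1}+u\Gamma+\sum_{q=2}^Ku^q\Delta_q$. Hence
\begin{equation}\label{Gam}
\Gamma\lesssim u^{K+1}+\sum_{q=2}^Ku^q\Delta_q .
\end{equation}

Now fix $2\le p\le K$, put $x_l=b_{l,p}-\tilde b_{l,p}$, and take $T\subseteq L$ with $|T|=p+1$. A connected diagram on $T$ with a vertex of degree $q$ has at least $\max(p,q)$ edges. If it has exactly $p$ edges and a vertex of degree $p$, it is a star. Compare the two cumulants of $T$, and keep on the left the terms that come from the centers of the stars. By \eqref{tele}, \eqref{Gam} and Lemma~\ref{lem:diag},
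\begin{equation}\label{stars}
\Big|\sum_{l\in T}x_l\prod_{l'\in T\setminus\{l\}}t_{ll'}\Big|\lesssim u^pR_p,
\end{equation}
where
\[
R_p=u^{K+1-p}+\sum_{1\le q<p}\Delta_q+u\Delta_p+\sum_{p<q\le K}u^{q-p}\Delta_q .
\]
Here the errors in the edge parameters contribute $\lesssim u^{p-1}\Gamma\lesssim u^pR_p$.

The products in \eqref{stars} have a common sign, and their absolute values lie in $[u^{p+1/8},u^p]$. Since $|L|\ge2p+1$, we can choose $T$ so that its $x_l$ are all nonnegative or all nonpositive. There is then no cancellation, and $|x_l|\lesssim u^{-1/8}R_p$ for $l\in T$. Applying \eqref{stars} to any other probe together with $p$ members of $T$ gives
\[
\Delta_p\lesssim u^{-1/4}R_p .
\]
Set $M=\max_{2\le p\le K}u^{p/2}\Delta_p$. In $u^{p/2}R_p$, the term containing $\Delta_q$ is at most $u^{|p-q|/2}M$ if $q\ne p$, and at most $uM$ if $q=p$. Therefore
\[
M\lesssim u^{K/2+3/4}+u^{1/4}M,
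\]
and so $M\le u^{K/2}$. By the choice of $K$, $v^{K/2}\le\tau^{2(r+1)}\le\sigma^{r+1}$. With $u\le v$ and \eqref{Gam}, we conclude that
\begin{equation}\label{probes}
v^q\Delta_q\le\sigma^{r+1}\quad(1\le q\le K),\qquad\Gamma\lesssim\sigma^{r+1}.
\end{equation}

\paragraph*{The probes calibrate node $i$.}
Put
\[
E_1=\max_{l\in L}|t_{il}-\tilde t_{il}|,\qquad E_q=\sigma^q|b_{i,q}-\tilde b_{i,q}|\quad(2\le q\le r),\qquad E=\max_{1\le q\le r}E_q .
\]
For $1\le p\le r$, compare the cumulants of $i$ and $p$ probes. When $p=1$, use a probe attaining $E_1$.

The diagrams with more than $K$ edges, and those in which $i$ has degree above $r$, contribute $\lesssim\sigma^{r+1}$. In the other diagrams, the errors in the probes' coefficients and mutual edges contribute $\lesssim\sigma^{r+1}$, by \eqref{tele} and \eqref{probes}. Indeed, a probe of degree $q$ forces at least $q$ edges, each with $\bar t_e\le v$.

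It remains to treat the errors in $b_{i,q}$ and $t_{il}$. Consider a diagram in which $i$ has degree $q\le r$ and which has $h$ edges between probes. These errors contribute $\lesssim u^h(E_q+\sigma^{q-1}E_1)$. If $q>p$, this is at most $E_q+vE$. If $q\le p$ and the diagram is not the star at $i$, then $h\ge1$, and the contribution is $\lesssim vE$.

For the star, the two weights differ by $E_1$ when $p=1$. When $p\ge2$, they differ by a term of size at least $2^{-p}E_p$ and a remainder $\lesssim vE_1$. Thus
\[
E_p\lesssim\sigma^{r+1}+vE+\sum_{p<q\le r}E_q,\qquad1\le p\le r .
\]
Downward induction on $p$ gives $E\le K^{CK^2}(\sigma^{r+1}+vE)$, and hence $E\le2K^{CK^2}\sigma^{r+1}$. For $p\le r$ it follows that $|b_{i,p}-\tilde b_{i,p}|\le2K^{CK^2}\sigma\le\tau^{\gamma/16}$.

\subsection{The case (P)}

In this subsection the constants in $O(\cdot)$ depend on $r,a_0,\Lambda$, and $\tau$ is small in terms of these. Let $|\cdot|$ be the Euclidean norm. Change coordinates linearly so that the smallest ellipse containing the unit ball of $\|\cdot\|$ is the unit disc, with a contact point at $(1,0)$. By John's theorem,
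\[
|x|\le\|x\|\le2|x|,\qquad\|(1,0)\|=1 .
\]
The configuration below works for every such norm.

\paragraph*{Placement of probes.}
Put $M_h=10^h$, $D_0=0$ and $D_h=M_1+\cdots+M_h$. Starting from $A_0=\{0\}$, define for $h=1,\ldots,r$
\[
o_h=(M_h,\epsilon_h),\qquad L_h=A_{h-1}+o_h,\qquad A_h=A_{h-1}\cup L_h .
\]
Choose $\epsilon_h\in(0,1/4)$ so small that the points of $A_h$ have distinct second coordinates and
\begin{equation}\label{strict}
|o_h+x'-x|>M_h+x_1'-x_1+2\epsilon_h\qquad\text{for distinct }x,x'\in A_{h-1}.
\end{equation}
This is possible by induction: as $x_2\ne x_2'$, the inequality is strict at $\epsilon_h=0$. Take $g\in(0,1/3]$ such that all the inequalities \eqref{strict} hold with slack $3g$. Set $\eta_r=g/(2M_r)$ and $u=\tau^{1/(2M_r)}$.

Every $x\in A_r$ has $\|x\|\le2M_r$. Identify it with the node $k(x/(2M_r))$, so that $0$ is node $i$. Condition (P) becomes
\[
u^{\|x-y\|+g}\le|\rho_{xy}|\le u^{\|x-y\|-g}.
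\]
Distinct points of $A_r$ are more than $1$ apart, so they give distinct nodes. These nodes lie in $S$, because $|\rho_{0x}|\ge\tau^{1+\eta_r}$. Moreover,
\[
|t_{xy}|\le u_h:=u^{M_h-D_{h-1}-1}\qquad(x\in A_{h-1},\ y\in L_h).
\]

\paragraph*{Linear combinations.}
Consider the square matrix
\[
G_{xx'}=t_{x,x'+o_h}\,u^{-(M_h+x_1'-x_1)},\qquad x,x'\in A_{h-1}.
\]
Since $\|o_h\|\le M_h+2\epsilon_h$, its diagonal entries are at least $a_0^2u^{2\epsilon_h+g}$ in absolute value. By \eqref{strict}, the others are at most $u^{2\epsilon_h+2g}$. For small $\tau$, the matrix is therefore diagonally dominant, and its inverse has entries $O(u^{-1})$. Define $\alpha_{x'+o_h}=u^{-M_h-x_1'}(G^{-1})_{x'0}$. Then
\begin{equation}\label{instr}
\sum_{l\in L_h}\alpha_lt_{kl}=1\{k=i\}\quad(k\in A_{h-1}),\qquad N_h:=\sum_{l\in L_h}|\alpha_l|=O(u^{-D_h-1}).
\end{equation}
Since $\delta\le\tau\le u_h^2$, \eqref{tclose} shows that the same coefficients satisfy these equations for $\tilde t$, with error $O(N_hu_h^2)$.

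We have $2(M_h-D_{h-1}-1)-\sum_{j=1}^h(D_j+1)\ge\frac{44}{81}M_h-h-2\ge1$ and $\sum_{j=1}^r(D_j+1)\le2M_r$. Hence, for $1\le h\le r$,
\begin{equation}\label{budget}
N_1\cdots N_hu_h^2=O(u),\qquad N_1\cdots N_h=O(1/\tau).
\end{equation}

\paragraph*{Differentiation.}
For a set $T$ of at most $r+1$ nodes, define
\[
\Phi_T(\boldsymbol v)=\EE\prod_{k\in T}\{f_k(\theta_k+v_k/a_k)-\mu_{\{k\}}\},\qquad\partial_k=\partial/\partial v_k .
\]
Then $\Phi_{\{k\}}(\boldsymbol0)=0$ and $\partial_k^p\Phi_{\{k\}}(\boldsymbol0)=b_{k,p}$ for $p\ge1$. Plackett's identity reads $\partial\Phi_T/\partial t_{kl}=\partial_k\partial_l\Phi_T$. All derivatives in $\boldsymbol v$ of order at most $r+4$ are $O(1)$, because they can be placed on the Gaussian density.

Let $i\in T\subseteq A_{h-1}$ with $|T|\le r$, let $l\in L_h$, and let $0\le q<r$. Multiply the correlations between $l$ and $T$ by a factor in $[0,1]$. The resulting matrix is a convex combination of the original one and its block-diagonal part, so the eigenvalue bounds are preserved. At factor zero, $\Phi_{T\cup\{l\}}=\Phi_T\Phi_{\{l\}}$. Taylor's theorem in the factor gives
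\[
\partial_i^q\Phi_{T\cup\{l\}}(\boldsymbol0)=\sum_{k\in T}t_{kl}\,\partial_k\partial_i^q\Phi_T(\boldsymbol0)+O(u_h^2).
\]
By \eqref{instr}, in each of the two models,
\begin{equation}\label{peel}
\sum_{l\in L_h}\alpha_l\,\partial_i^q\Phi_{T\cup\{l\}}(\boldsymbol0)=\partial_i^{q+1}\Phi_T(\boldsymbol0)+O(N_hu_h^2).
\end{equation}

For $1\le p\le r$, let
\[
U_p=\sum_{l_1\in L_1}\cdots\sum_{l_p\in L_p}\alpha_{l_1}\cdots\alpha_{l_p}\Phi_{\{i,l_1,\ldots,l_p\}}(\boldsymbol0),
\]
and define $\tilde U_p$ with the same coefficients. Apply \eqref{peel} to $l_p,l_{p-1},\ldots,l_1$ in turn. Removing $l_h$ costs $O(N_1\cdots N_hu_h^2)$. By \eqref{budget}, $U_p=b_{i,p}+O(u)$ and $\tilde U_p=\tilde b_{i,p}+O(u)$.

The centered moments $\Phi_T(\boldsymbol0)$ of the two models differ by $O(\delta)$, so $U_p-\tilde U_p=O(\delta/\tau)=O(u)$. For small $\tau$ we conclude that $|b_{i,p}-\tilde b_{i,p}|\le u^{1/2}=\tau^{1/(4M_r)}$.

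Taking the smaller $\tau_r$ and $c_r$ from the two cases completes the proof. \qed

\section{Proof of Theorem \ref{th:main}}

By Hoeffding's inequality, all sample moments with $|T|\le K+1$ are within $\delta/4$ of their means, except with probability at most $2m^{K+1}e^{-n\delta^2/8}\le1/m$. We work on this event, where $|\hat s_{jk}-s_{jk}|\le\delta$. For small $\tau_0$, Lemma~\ref{lem:bridge} gives
\[
\{l:|\rho_{il}|\ge\tau^2\}\subseteq S_i\subseteq\{l:|\rho_{il}|\ge\tau^3\}.
\]
Thus $|S_i|\le\Lambda\tau^{-6}$ by \eqref{rows}. The true model restricted to $S_i$ is admissible, so the search in line 4 succeeds. The model it returns has moments within $\delta$ of the true ones.

Take $\eta=\eta_r$ and $\tau_0\le\tau_r$. If $i$ is $(\tau',\eta)$-rich with $\tau'\in[\tau,\tau_0]$, Theorem~\ref{th:cal} applies at level $\tau'$. It gives $|\hat b_{i,p}-b_{i,p}|\le\zeta:=\tau_0^{c_r}$ for $1\le p\le r$. Both sets of coefficients obey \eqref{bbound}. Hence, for $j,k\in\mathcal R(\tau,\tau_0,\eta)$, possibly equal,
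\begin{equation}\label{coef}
\sum_{p=1}^r\frac{|\hat b_{j,p}\hat b_{k,p}-b_{j,p}b_{k,p}|}{p!}\le2\zeta\sum_{p\ge1}\frac{a_0^{-p}}{\sqrt{p!}}\le C\zeta .
\end{equation}

(i) Let $0<\epsilon_1\le\min\{\epsilon,a_0^2/(2\Lambda)\}$, so that $t_{jk}\pm\epsilon_1\in I_{jk}$ by \eqref{rows}. Let $\hat B_{jk}$ be the polynomial in line 7. On $I_{jk}$, the functions $\hat B_{jk}-\hat s_{jk}$ and $B_{jk}-s_{jk}$ differ by at most
\[
\Big(1-\frac1{2\Lambda}\Big)^r+C\zeta+\delta .
\]
Choose $r$ and then $\tau_0$ to make this less than $c\epsilon_1$, with $c$ from Lemma~\ref{lem:bridge}. Then $\hat B_{jk}-\hat s_{jk}$ changes sign on $[t_{jk}-\epsilon_1,t_{jk}+\epsilon_1]$ and has no root elsewhere in $I_{jk}$. Since $I_{jk}$ is symmetric about zero, a root of least modulus lies in it. Therefore $|\hat t_{jk}-t_{jk}|\le\epsilon_1$. Under (E), it suffices to take $r=\lceil C\log(1/\epsilon_1)\rceil$ and $\tau_0=\exp(-Cr^3)$.

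(ii) By compactness, choose $r'$ with $\sum_{p>r'}h_p(f)^2/p!\le\epsilon^2/4$ for all $f\in\mathcal F$. Given $\epsilon_1$, the open sets
\[
\Big\{f:\sum_{p=1}^rh_p(f)^2(1+\epsilon_1)^{2p}/p!>2\Big\}
\]
increase with $r$ and cover $\mathcal F$. We may thus take $r\ge r'$ in part (i) so large that this set contains $\mathcal F$. Then take $\tau_0$ so small that also $\zeta,\delta\le\epsilon_1$ and the bound in \eqref{coef} is at most $1/2$.

For $f_k\in\mathcal F$, the polynomial $\sum_{p=1}^rb_{k,p}^2x^{2p}/p!$ is at most $1/4$ at $x=a_k$ and exceeds $2$ at $x=(1+\epsilon_1)a_k\le1$. By \eqref{coef}, $a_k\le\hat a_k\le(1+\epsilon_1)a_k$. It follows that
\[
|\hat\rho_{jk}-\rho_{jk}|\le(a_0^{-2}+2)\epsilon_1,\qquad
|\hat b_{k,p}\hat a_k^p-h_p(f_k)|\le\epsilon_1+\sqrt{p!}\,\{(1+\epsilon_1)^p-1\}
\]
for $1\le p\le r'$. Also $|\bar z_k-h_0(f_k)|\le\epsilon_1$. As $r'$ was fixed first, a sufficiently small $\epsilon_1$ gives both claims. \qed

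\section{Proofs of Theorem \ref{th:rich} and Corollary \ref{cor}}\label{app:rich}

Here constants may also depend on $d$ and $\kappa$. Put $\vartheta=\kappa/(d\Lambda)<1$ and $\beta'=\beta/(d+1)$. Choose $\gamma\in(0,1)$ with $\vartheta^{-\gamma}\le1+\beta'$.

We first record three standard facts about attractive models. The matrix $\bI-\bW/\Lambda$ has nonnegative entries and spectral norm at most $1-\Lambda^{-2}$. The expansion $\Sig=\Lambda^{-1}\sum_{h\ge0}(\bI-\bW/\Lambda)^h$ therefore gives
\begin{equation}\label{upper}
0\le\rho_{jl}\le\Lambda(1-\Lambda^{-2})^{\mathrm{dist}(j,l)}.
\end{equation}
Next, for $l\ne j$, we have $w_{ll}\rho_{jl}=\sum_{k\ne l}|w_{lk}|\rho_{jk}$. Induction along a shortest path gives
\begin{equation}\label{lower}
\rho_{jl}\ge(\kappa/\Lambda)^{\mathrm{dist}(j,l)}.
\end{equation}
Finally, the same expansion applies to $\bW$ with row and column $k$ deleted. So conditional covariances given $\theta_k$ are nonnegative, that is, $\rho_{jl}\ge\rho_{jk}\rho_{kl}$. On a connected graph, $D(j,l)=-\log\rho_{jl}$ is thus a metric.

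\paragraph*{Classes (a) and (b).}
Let $R$ be the least integer with $\vartheta^R\le\tau_0$, and put $\tau=\vartheta^R$. It suffices to show that, for large $N$, at least $(1+\beta')^R$ nodes $l$ satisfy $|\rho_{il}|\ge\vartheta^R$. In class (a) this follows from \eqref{lower}.

In class (b), let $Z_x=\{l:|\rho_{il}|\ge x\}$ for $0<x\le1$, and suppose $|Z_x|\le N$. Let $j\notin Z_x$ have exactly one neighbor in $Z_x$. Since $j\ne i$, we have $\sum_lw_{jl}\rho_{li}=0$. That neighbor contributes at least $\kappa x$ in absolute value. There are at most $d$ other nonzero terms, all indexed outside $Z_x$ and with $|w_{jl}|\le\Lambda$. So $j$ or one of its neighbors lies in $Z_{\vartheta x}\setminus Z_x$.

Each node arises in this way from at most $d+1$ choices of $j$. Hence $|Z_{\vartheta x}|\ge(1+\beta')|Z_x|$. Iterating from $x=1$ gives $|Z_\tau|\ge\min\{(1+\beta')^R,N\}$, as required.

\paragraph*{Class (c).}
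We use the metric differentiation theorem of \citet{kirchheim}. It states that if $F$ is a Lipschitz map from an open subset of $\real^2$ into a metric space, then for almost every $z$ there is a seminorm $\|\cdot\|_z$ with
\[
\mathrm{dist}(F(z+x),F(z+y))=\|x-y\|_z+o(|x|+|y|).
\]

We claim that there is an $N_1$ with the following property. In any $N_1\times N_1$ box of a coordinate plane, in any model of class (c) with $N\ge2N_1$, at most a fraction $\epsilon/2$ of the nodes lie outside $\mathcal R(e^{-N_1},\tau_0,\eta)$.

Suppose not, and take a counterexample for each $N_1$. Index its box by $\{0,\ldots,N_1-1\}^2$, and define
\[
D_{N_1}(x,y)=D(\lfloor N_1x\rfloor,\lfloor N_1y\rfloor)/N_1,\qquad x,y\in[0,1)^2 .
\]
By \eqref{lower} and the triangle inequality, these functions are uniformly Lipschitz up to an additive error $O(1/N_1)$. By the Arzel\`a--Ascoli argument, a subsequence converges uniformly. By \eqref{upper} and \eqref{lower}, the limit is a metric $D_\infty$ with $c|x-y|\le D_\infty(x,y)\le C|x-y|$.

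Apply Kirchheim's theorem to the identity map into this metric space. The lower bound makes the seminorms norms. For almost every $z$, there is then $s\in(0,1)$ with
\[
\big|D_\infty(z+sx,z+sy)-s\|x-y\|_z\big|\le\eta s/2\qquad\text{whenever }\|x\|_z,\|y\|_z\le1 .
\]
For all large $N_1$ in the subsequence, the node $\lfloor N_1z\rfloor$ therefore satisfies (P) at level $e^{-sN_1}\in[e^{-N_1},\tau_0]$, with $k(x)=\lfloor N_1(z+sx)\rfloor$. By dominated convergence, the fraction of exceptional nodes tends to zero. This contradiction proves the claim.

For large $N$, disjoint planar boxes of side $N_1$ cover all but a fraction $\epsilon/2$ of the lattice. Taking $\tau=e^{-N_1}$ settles class (c). Since $\mathcal R(\tau,\tau_0,\eta)$ grows as $\tau$ decreases, the smaller of the two choices of $\tau$ serves all three classes. \qed

\paragraph*{Members of class (b).}
Suppose all degrees are at least three, and no subgraph on at most $(d+1)N$ nodes has more edges than nodes. This holds if the girth exceeds $(d+1)N$. For fixed $N$, it also holds with probability tending to one in a random $d$-regular graph \citep{wormald}.

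Let $|Z|\le N$. Let $U$ and $V$ be the sets of outside nodes with exactly one, and with at least two, neighbors in $Z$. Write $e(\cdot)$ for edge counts. Then
\[
e(Z)+e(Z,V)\le|Z|+|V|\le|Z|+e(Z,V)/2 .
\]
Hence $|U|\ge3|Z|-2e(Z)-e(Z,V)\ge|Z|$.

\paragraph*{Proof of Corollary \ref{cor}.}
Put $M=\Lambda\sqrt{d+1}$, which bounds the $\ell_1$-norm of each column $\bw_j$ of $\bW$. Take $\gamma$ from Theorem~\ref{th:rich}. Take $r,\eta,\tau_0$ from Theorem~\ref{th:main} with $\epsilon=\kappa/(5M^2)$, and set $\lambda=M\epsilon$.

Theorem~\ref{th:rich} gives $\tau$ and $N_0$ for which every node lies in $\mathcal R(\tau,\tau_0,\eta)$. This is immediate in classes (a) and (b). On a $q$-dimensional torus with period $P$, that set is a union of translation orbits, each containing a fraction $P^{-q}$ of the nodes. It is then enough to make the exceptional fraction smaller than $P^{-q}$.

By Theorem~\ref{th:main}, all entries of $\hat\Sig-\Sig$ are at most $\epsilon$ in absolute value, with probability at least $1-1/m$. We finish as in \citet{cai}. The column $\bw_j$ is feasible in line 9, so $\|\hat\bw_j\|_1\le M$ and $\|\Sig\hat\bw_j-\be_j\|_\infty\le2M\epsilon$. Therefore
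\[
\|\hat\bw_j-\bw_j\|_\infty=\|\bW(\Sig\hat\bw_j-\be_j)\|_\infty\le2M^2\epsilon<\kappa/2 ,
\]
and thresholding at $\kappa/2$ recovers the edges and their signs. \qed

\end{document}
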